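# The Price of a Large C in Cutting Plane Training of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of cutting plane training of linear Support Vector Machines (SVMs) has to depend on the regularization constant $C$. The solver OCAS can need $\Omega(\sqrt C)$ iterations to come within a factor of two of the optimum, even on data with a constant margin. Anchoring its line-search at the origin repairs this. Relative precision $\delta$ is then reached in $\mathcal O(K)$ iterations for every $C$, where $K=\max\{1,Q^2F^*\}/\delta$, $Q$ is the radius of the data and $F^*$ is the optimal objective value. A second algorithm needs $\mathcal O(\min\{K,K^{1/3}L^{2/3}\})$ iterations on $m$ examples, where $L=1+\ln\min\{C/F^*,m\}$. We prove that this is optimal up to a constant factor among deterministic methods which access the data by matrix-vector products. As a special case we settle the logarithmic factors in the deterministic complexity of linear separation.

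## 1. Introduction

Model selection for SVMs requires training with many values of $C$. Given examples $(x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$, $i=1,\dots,m$, with $m\ge2$ and $\|x_i\|\le Q$, put $z_i=y_ix_i$. The linear SVM problem reads

$$F^*=\min_w F(w),\qquad F(w)=\tfrac12\|w\|^2+\frac Cm\sum_{i=1}^m\max\{0,1-\langle w,z_i\rangle\}.\tag{1}$$

Franc and Sonnenburg (2008), who introduced the Optimized Cutting Plane Algorithm (OCAS), report that the large values of $C$ dominate the time of a model selection. Their iteration bound also grows polynomially in $C$. However, on separable data the solution of (1) eventually stops changing as $C$ grows. We therefore ask whether a large $C$ is costly in itself, or only when it makes $F^*$ large. The guarantees known to us fall into two groups.

**Soft Margin Solvers** The Cutting Plane Algorithm (CPA) of Joachims (2006) reaches absolute precision $\varepsilon$ in $\mathcal O(C^2Q^2/\varepsilon)$ iterations (Teo et al., 2007). Zhang et al. (2010) give examples on which it needs $\Omega(1/\varepsilon)$ iterations, and a smoothing method which needs $\mathcal O(1/\sqrt\varepsilon)$. Karmarkar et al. (2025) accelerate bilinear games further by exploiting the Frobenius norm of the data. Applied to (1), these upper bounds are all polynomial in $C$.

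**Hard Margin Solvers** Data in the unit ball with margin $\gamma$ are separated in $\mathcal O(\gamma^{-2})$ iterations by Gilbert's algorithm (Gilbert, 1966; Gärtner & Jaggi, 2009), and in $\mathcal O(\sqrt{\log m}/\gamma)$ iterations by smoothing (Soheili & Peña, 2012). Karmarkar et al. (2026) need $\gamma^{-2/3}$ matrix-vector products up to polylogarithmic factors. Up to such factors this matches the lower bound of Kornowski and Shamir (2025).

We ask for a point with $F(w)\le(1+\delta)F^*$, where $\delta\in(0,1]$, and express our results through

$$M=\max\{1,Q^2F^*\},\qquad K=M/\delta,\qquad L=1+\ln\min\{C/F^*,m\}.\tag{2}$$

We show that the number of matrix-vector products which a deterministic method needs in the worst case is

$$\Theta\big(\min\{K,\;K^{1/3}L^{2/3}\}\big).\tag{3}$$

Thus for fixed $F^*$ the cost grows like $(\log C)^{2/3}$ and then saturates. CPA and OCAS are far from this behaviour, but a small change of the line-search already attains the bound $K$.

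Section 2 recalls CPA and OCAS. Section 3 shows why they are slow for large $C$ and presents two remedies. Section 4 proves the lower bound in (3).

## 2. Cutting Plane Algorithm and OCAS

We identify a cutting plane, or *cut*, with a vector $\alpha\in[0,C]^m$ of example weights. Define

$$b(\alpha)=\frac1m\sum_i\alpha_i,\qquad v(\alpha)=\frac1m\sum_i\alpha_iz_i,\qquad \Lambda(w,\alpha)=\tfrac12\|w\|^2+b(\alpha)-\langle v(\alpha),w\rangle,$$

so that $F(w)=\max_\alpha\Lambda(w,\alpha)$. For a subspace $V$ with orthogonal projection $P_V$ let

$$D_V(\alpha)=\min_{w\in V}\Lambda(w,\alpha)=b(\alpha)-\tfrac12\|P_Vv(\alpha)\|^2,$$

and write $D$ when $V=\mathbb R^n$. The minimax theorem gives $\max_\alpha D_V(\alpha)=\min_VF$.

The zero cut $\alpha_0=0$ and cuts $\alpha_1,\dots,\alpha_t$ define the reduced objective $F_t(w)=\max_{s\le t}\Lambda(w,\alpha_s)$. We denote its minimizer by $w_t$ and its minimum by $\ell_t\le F^*$. If $\bar\alpha_t$ maximizes $D$ over the convex hull of the cuts, then $\ell_t=D(\bar\alpha_t)$ and $w_t=v(\bar\alpha_t)$.

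The cut *at a point* $w$ gives weight $C$ to the examples with $\langle w,z_i\rangle\le1$ and weight zero to the rest. CPA adds the cut at $w_t$. OCAS starts from $w_0^{\rm b}=0$ and obtains $w_t^{\rm b}$ by minimizing $F$ on the ray from $w_{t-1}^{\rm b}$ through $w_t$. It then adds the cut at $(1-\lambda)w_t^{\rm b}+\lambda w_t$, where $\lambda\in(0,1]$. The choice $\lambda=1$ reproduces the cuts of CPA.

Both methods access the data through two routines only: the *output computation* $w\mapsto(\langle w,z_i\rangle)_i$ and the *cutting plane computation* $\alpha\mapsto v(\alpha)$. We refer to either as a *call*.

In all methods considered here the first cut is $C\mathbf 1$. Since $D(\theta\mathbf 1)\ge\theta-Q^2\theta^2/2$, it gives

$$\ell_1\ge\tfrac12\min\{C,Q^{-2}\}\ge F^*/(2M).\tag{4}$$

The constant $C$ enters the usual analysis through the estimate $\|v(\alpha)\|\le CQ$. We replace it by the following form of a standard fact about the SVM dual.

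**Lemma 1** *Let $\alpha$ maximize $D_V$ over a convex set of cuts containing $0$, and let $0<h\le D_V(\alpha)$. Then $\beta=h\alpha/D_V(\alpha)$ satisfies $D_V(\beta)\ge h$, $b(\beta)\le2h$ and $\|v(\beta)\|\le2Qh$.*

**Proof** The function $\theta\mapsto D_V(\theta\alpha)$ is concave and vanishes at zero, which gives the first claim. Its derivative at $\theta=1$ is nonnegative, so $\|P_Vv(\alpha)\|^2\le b(\alpha)$ and hence $b(\alpha)\le2D_V(\alpha)$. Finally $\|v(\beta)\|\le Qb(\beta)$. ∎

## 3. Cutting Plane Algorithms for Large C

A cut treats all margin violators alike. Many examples which barely violate the margin can therefore hide a single example which is responsible for most of the objective. The line-search of OCAS does not prevent this from happening repeatedly.

**Theorem 1** *For every $N\ge3$ there is a training set with $m=200N(N+50)+1$ and $Q^2=6$ such that the following holds for all $C\ge m$ and all $\lambda\in(0,1]$. The optimum satisfies $F^*\le5$, while OCAS has $F(w_t^{\rm b})=\frac12+C/m$ for $t=1,\dots,N+2$.*

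The proof is given in Appendix A. For $C=10m$, both OCAS and CPA need $\Omega(\sqrt C)$ iterations to reach $\delta=1$, although $K\le30$.

A slight rescaling of $w_t$ would remove the mild violators from the cut. This suggests two changes to OCAS.

**Change 1** The line-search runs along the line through the origin and $w_t$:

$$w_t^{\rm c}=k^*w_t,\qquad k^*\in\operatorname*{argmin}_{k\in\mathbb R}F(kw_t).\tag{5}$$

**Change 2** The new cut $\alpha_{t+1}$ is taken at $w_t^{\rm c}$ itself. Examples with output exactly $1$ receive a common weight in $[0,C]$, chosen such that

$$\langle w_t^{\rm c}-v(\alpha_{t+1}),w_t\rangle=0.\tag{6}$$

Such a weight exists because (6) is the optimality condition of (5) and all tied examples have the same value of $\langle w_t,z_i\rangle$.

**Algorithm 1** Radial Cutting Plane Algorithm

1. Set $t=0$.
2. Solve the reduced problem to get $w_t$ and $\ell_t$.
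3. Compute $w_t^{\rm c}$ by (5). If $F(w_t^{\rm c})\le(1+\delta)\ell_t$, return $w_t^{\rm c}$.
4. Add the cut of Change 2, increase $t$ and go to step 2.

Searching along rays from a fixed point goes back to Veinott (1967) and underlies the subgradient method of Renegar (2016). For a hard margin, once $w_t$ separates the data, our cut consists of the worst examples, as in Gilbert's algorithm. Cotter et al. (2012) use related weights in a stochastic method for a slack-constrained SVM.

**Theorem 2** *For any $C>0$, $\delta\in(0,1]$ and any training set, Algorithm 1 stops after at most $144K$ iterations.*

**Proof** Consider an iteration $t\ge1$ which does not stop. Put $\varepsilon_t=1-\ell_t/F^*$ and $\xi=\min\{1,F(w_t^{\rm c})/\ell_t-1\}$. Then $\xi\ge\max\{\delta,\varepsilon_t\}$.

Let $V=\operatorname{span}(w_t)$. By (6) we have $D_V(\alpha_{t+1})=F(w_t^{\rm c})$, so $\alpha_{t+1}$ maximizes $D_V$ over all cuts. Lemma 1 with $h=(1+\xi)\ell_t$ gives a cut $\beta$ between $0$ and $\alpha_{t+1}$ with

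$$\Lambda(w_t,\beta)\ge(1+\xi)\ell_t,\qquad\|v(\beta)\|\le4Q\ell_t.$$

Applied to $\bar\alpha_t$ and $D$, the lemma also gives $\|w_t\|\le2Q\ell_t$. From the identity $D(\alpha)=\Lambda(w_t,\alpha)-\frac12\|v(\alpha)-w_t\|^2$ we obtain, for $\theta\in[0,1]$,

$$\ell_{t+1}\ge D\big((1-\theta)\bar\alpha_t+\theta\beta\big)\ge\ell_t+\theta\xi\ell_t-18\theta^2Q^2\ell_t^2.$$

Take $\theta=\xi F^*/(36M\ell_t)$, which is at most $1$ by (4). As $Q^2F^*\le M$, this yields

$$\varepsilon_{t+1}\le\varepsilon_t-\frac{\max\{\delta,\varepsilon_t\}^2}{72M}.$$

While $\varepsilon_t>\delta$, the quantity $1/\varepsilon_t\ge1$ grows by at least $1/(72M)$ per iteration. There are thus at most $72M(1/\delta-1)+1$ such iterations. At most $72M/\delta$ further ones can follow, because $\varepsilon_t\ge0$. Adding the first and the last iteration gives at most $144K$. ∎

If $Q^2F^*\ge1$ and $\varepsilon=\delta F^*$, the bound reads $144(F^*)^2Q^2/\varepsilon$. This is the bound for CPA with $C$ replaced by $F^*$. Since $F^*\le b(\alpha^*)$ for a dual optimum $\alpha^*$, the ratio $F^*/C$ is at most the fraction of support vectors. The proof is unaffected by additional cuts, so those of OCAS may be kept as well.

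### 3.1. Searching the Whole Span

If the outputs for all cut normals $v(\alpha_s)$ are stored, then $F$ is known on their entire span $V$, and so is the function $D_V$. We write $U=\min_VF$ for the resulting upper bound and $\ell$ for the current reduced minimum. Two further changes exploit this information.

**Change 3** We fix a level $h$ between $\ell$ and $U$. The next cut is the projection of the previous one onto

$$\mathcal A(V,h)=\{\beta\in[0,C]^m:\ D_V(\beta)\ge h,\ b(\beta)\le2h\}.$$

This set is convex and compact, and it shrinks as $V$ grows. By Lemma 1 it is nonempty while $U\ge h$.

**Change 4** The projection uses the shifted relative entropy

$$\Delta_\omega(\beta,\alpha)=\frac1m\sum_i\Big[(\beta_i+\omega_i)\ln\frac{\beta_i+\omega_i}{\alpha_i+\omega_i}-\beta_i+\alpha_i\Big].$$

The shift $\omega_i$ starts at $h$ and is raised whenever example $i$ receives a larger weight.

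**Algorithm 2** Level Cutting Plane Algorithm

1. Add the cut $C\mathbf 1$ and compute $V$, $\ell$ and $U$.
2. If $U\le(1+\delta)\ell$, return the minimizer of $F$ on $V$.
3. Start a phase: set $\eta=\frac13\min\{U-\ell,\ell\}$, $h=\ell+2\eta$, $\alpha=0$ and $\omega=h\mathbf 1$.
4. Replace $\alpha$ by the minimizer of $\Delta_\omega(\cdot,\alpha)$ over $\mathcal A(V,h)$. Then set $\omega_i=\max\{\omega_i,\alpha_i\}$ for all $i$.
5. Add the cut $\alpha$, compute the outputs for $v(\alpha)$ and update $V$, $\ell$ and $U$.
6. If $U\ge h$ and $\ell\le h-\eta$, go to step 4. Otherwise go to step 2.

Projections onto level sets are due to Lemaréchal et al. (1995). Entropy projections of capped example weights appear in SoftBoost (Warmuth et al., 2008), and entropy with a fixed shift appears in online algorithms (Buchbinder et al., 2014). Charging new directions to the Frobenius norm of the data follows Karmarkar et al. (2025). Our addition is the growing shift, which lets a single potential control both the movement of the weights and their running maximum.

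**Theorem 3** *For any $C>0$, $\delta\in(0,1]$ and any training set, Algorithm 2 stops after $\mathcal O(\min\{K,K^{1/3}L^{2/3}\})$ iterations, each of which makes two calls.*

**Proof** Consider a phase with at least $T+1$ iterations. Let $\alpha_s$, $\omega_s$, $V_s$ be the values after its $s$-th iteration, with $s=0$ denoting the start. Put $v_s=v(\alpha_s)$ and $L_h=1+\ln\min\{C/h,m\}$. As $h<U\le C$ at the start, we have $L_h\ge1$.

*New directions.* Let $\bar w$ be the reduced solution after iteration $T$. Since the phase continues, $\Lambda(\bar w,\alpha_s)\le h-\eta$ for $1\le s\le T$. On the other hand, with $P=P_{V_{s-1}}$,

$$\Lambda(\bar w,\alpha_s)\ge\Lambda(P\bar w,\alpha_s)-\langle v_s-Pv_s,\bar w\rangle\ge h-\langle v_s-Pv_s,\bar w\rangle.$$

Hence $v_s\notin V_{s-1}$. Let $e_s$ be the unit vector in the direction of $v_s-Pv_s$, and let $u_s=\langle e_s,\bar w\rangle$. Then

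$$\eta\le\langle v_s,e_s\rangle u_s,\qquad\sum_{s\le T}u_s^2\le2\eta.\tag{7}$$

For the second inequality, note that the reduced solution at the start of the phase lies in $V_0$ and has value $h-2\eta$. By strong convexity its squared distance from $\bar w$ is at most $2\eta$, and the $e_s$ are orthonormal and orthogonal to $V_0$. Since $\|v_s\|\le2Qh$, (7) already gives $T\le8Q^2h^2/\eta$.

*The potential.* The cut $\beta=\alpha_{T+1}$ lies in each of the sets onto which we have projected. Put $\Psi_s=\Delta_{\omega_s}(\beta,\alpha_s)\ge0$. As $\beta_i\le\min\{C,2hm\}$,

$$\Psi_0\le\frac1m\sum_i\beta_i\ln(1+\beta_i/h)\le2hL_h.$$

We pass from $\Psi_{s-1}$ to $\Psi_s$ in two moves, neither of which increases the potential.

First we replace $\alpha_{s-1}$ by $\alpha_s$. By the Pythagorean inequality for Bregman projections, the potential drops by at least $\Delta_{\omega_{s-1}}(\alpha_s,\alpha_{s-1})$. Between these two points the generating entropy has second derivative at least $1/(2\omega_{T,i})$ in coordinate $i$. The drop is therefore at least $d_s^2/4$, where

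$$d_s^2=\frac1m\sum_i\frac{(\alpha_{s,i}-\alpha_{s-1,i})^2}{\omega_{T,i}}.$$

Second we raise each $\omega_i<\alpha_{s,i}$ continuously to $\alpha_{s,i}$. The derivative of the $i$-th summand of the potential is $1-x+\ln x\le0$, where $x=(\beta_i+\omega_i)/(\alpha_{s,i}+\omega_i)$. Once $\omega_i\ge3\beta_i$ we have $x\le2/3$, and the derivative is below $-1/14$. So the potential pays for all growth of $\omega_i$ beyond $3\beta_i$. Summing over $s$ gives

$$\sum_{s\le T}d_s^2\le4\Psi_0\le8hL_h,\qquad b(\omega_T)\le h+3b(\beta)+14\Psi_0\le35hL_h.\tag{8}$$

*Length of a phase.* Since $v_{s-1}\in V_{s-1}$, the Cauchy-Schwarz inequality gives

$$\langle v_s,e_s\rangle=\langle v_s-v_{s-1},e_s\rangle\le d_s\rho_s,\qquad\rho_s^2=\frac1m\sum_i\omega_{T,i}\langle z_i,e_s\rangle^2.$$

By Bessel's inequality $\sum_s\rho_s^2\le Q^2b(\omega_T)$. Now (7), (8) and Hölder's inequality yield

$$T^3\eta^2\le\Big(\sum_s(d_s\rho_su_s)^{2/3}\Big)^3\le\sum_sd_s^2\,\sum_s\rho_s^2\,\sum_su_s^2\le560\,Q^2h^2L_h^2\,\eta.$$

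Writing $\kappa=Q^2h^2/\eta$, we conclude that the phase has at most

$$1+\min\{8\kappa,\ (560\kappa L_h^2)^{1/3}\}\tag{9}$$

iterations.

*Summing over phases.* Call a phase early if it starts with $U\ge2\ell$. With $x=\ell/F^*$, an early phase has $\kappa\le9Mx$ and $L_h\le L(1+\ln(1/x))$. By (4) we have $x\in[1/(2M),1]$, and $x$ grows by a factor of at least $4/3$ between consecutive early phases. Moreover

$$x(1+\ln(1/x))^2\le4\sqrt x\qquad\text{for }0<x\le1.\tag{10}$$

The minima in (9) are thus bounded by geometric series, and they sum to $\mathcal O(\min\{M,M^{1/3}L^{2/3}\})$.

Every later phase has $F^*/2\le h\le2F^*$, so $L_h\le2L$ and $\kappa\le4MF^*/\eta$. Here $\eta/F^*\in(\delta/6,1/3]$, and $\eta$ is multiplied by at most $2/3$ from one phase to the next. These minima sum to $\mathcal O(\min\{K,K^{1/3}L^{2/3}\})$. Finally, the number of phases is $\mathcal O(1+\log K)=\mathcal O(K^{1/3})$. ∎

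### 3.2. Time Complexity

**Algorithm 1** performs one output computation, one line-search, one cutting plane computation and one reduced problem per iteration. The sorting procedure of Franc and Sonnenburg (2008) solves (5) in $\mathcal O(m\log m)$ time. An iteration therefore costs the same as in OCAS.

**Algorithm 2** makes the same two calls. In addition it solves two convex problems on the stored outputs, which we assume to be done exactly. Their size is independent of $n$ but grows with $m$. Theorem 3 thus bounds the accesses to the data and makes no claim about total running time.

## 4. Lower Bound

We now allow any deterministic algorithm which learns about the data only through calls. Its weights $\alpha\in\mathbb R^m$ may be arbitrary, and all other computation is free.

**Theorem 4** *Let $Q^2\Phi\ge1$, $C\ge16\Phi$ and $\delta\in(0,1]$. Put $K=Q^2\Phi/\delta$ and $L=1+\ln\min\{C/\Phi,m\}$, and assume $K\ge64$, $m\ge K^3$ and $n\ge K$. Any deterministic algorithm which returns $w$ with $F(w)\le(1+\delta)F^*$ on all training sets with radius at most $Q$ and $F^*\le\Phi$ makes $\Omega(\min\{K,K^{1/3}L^{2/3}\})$ calls on one of them.*

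The proof uses a tridiagonal chain (Nesterov, 2004), a resisting rotation (Nemirovski & Yudin, 1983) and rounding to a vertex (Beck & Fiala, 1981). The factor $L^{2/3}$ comes from giving the links of the chain geometrically decreasing frequencies.

**Proof** Set

$$d=\Big\lfloor\min\Big\{\log_2\frac C\Phi-3,\ \frac{\log_2m}3,\ \frac K{64}\Big\}\Big\rfloor,\qquad T=\lfloor(Kd^2/64)^{1/3}\rfloor.$$

Then $1\le d\le T\le K/64$, and $T$ has the order claimed in the theorem. We show that $T-1$ calls do not suffice.

*The types.* Let $N=2T$, $r=1-d/N$ and $\sigma^2=1/(2\Phi)$. For orthonormal $e_0,\dots,e_N$ define

$$g_1=e_1,\qquad g_j=e_j-re_{j-1}\ \ (1<j<N),\qquad g_N=\sqrt{1-r^2}\,e_N-re_{N-1}.$$

Type $j$ is the vector $\zeta_j=\sigma e_0+\frac Q2g_j$, which has norm at most $Q$. Its frequency $p_j$ is proportional to $r^j$, with $\sum_jp_j=1$. The mean $\bar g=\sum_jp_jg_j$ is proportional to

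$$(1-r^2)\sum_{1\le j<N}r^je_j+\sqrt{1-r^2}\,r^Ne_N,$$

and so it is orthogonal to $g_2,\dots,g_N$. With $W_t=\operatorname{span}(e_0,\bar g,g_1,\dots,g_t)$ we obtain

$$g_j\perp W_t\qquad\text{for }j\ge t+2.\tag{11}$$

The vector $u=e_1+\dots+e_{N-1}+e_N/\sqrt{1-r^2}$ satisfies $\langle u,g_j\rangle\ge1-r$ for all $j$, and $\|u\|^2\le4T$. Hence the $g_j$ have squared margin at least $d^2/(16T^3)\ge4/K$. The $\zeta_j$ then have squared margin at least $\sigma^2+Q^2/K=(1+2\delta)\sigma^2$.

The examples will be $z_i=J\sum_jX_{ij}\zeta_j$, where $J$ is a linear isometry into $\mathbb R^n$ and each row of $X$ is a probability vector. They inherit the radius and the margin, so

$$F^*\le\Phi/(1+2\delta).\tag{12}$$

*Assigning the examples.* An adversary fixes the columns $X_1,X_2,\dots$ in order. It keeps a list containing $\mathbf 1$ and all weight vectors submitted so far. To fix column $j$, it puts $q=\mathbf 1-\sum_{k<j}X_k$ and $\theta=p_j/\sum_{k\ge j}p_k$, and takes a vertex of

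$$\{x\in\mathbb R^m:\ 0\le x\le q,\ \ \langle\alpha,x\rangle=\theta\langle\alpha,q\rangle\text{ for all listed }\alpha\}.$$

This polytope contains $\theta q$, and for $j=N$ it consists of $q$ alone. The rule has two consequences.

First, once $\alpha$ is listed, the ratio $\langle\alpha,X_j\rangle/p_j$ takes the same, already known, value for all columns fixed afterwards. In particular $\langle\mathbf 1,X_j\rangle=mp_j$.

Second, the list has at most $T$ entries, so a vertex has at most $T$ coordinates strictly between their bounds. Thus all but $NT$ examples are *pure*, i.e. of a single type.

*Answering the calls.* After $t$ cutting plane computations, the adversary has fixed $X_1,\dots,X_{t+1}$ and the restriction of $J$ to $W_t$. Whenever it extends $J$, it maps the new orthogonal directions to vectors orthogonal to all points submitted so far. Dimension $3T+1\le n$ suffices for this.

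A point $w$ submitted at this stage will be orthogonal to $J(W_t^\perp)$. By (11), its outputs depend only on what is already fixed.

If a weight vector $\alpha$ is submitted, the adversary lists it. By the first consequence,

$$mv(\alpha)=J\Big(\sum_{j\le t+1}\langle\alpha,X_j\rangle\zeta_j+c\sum_{j\ge t+2}p_j\zeta_j\Big)$$

with a known constant $c$. The argument of $J$ lies in $W_{t+1}$. The adversary extends $J$ to $W_{t+1}$, answers, and fixes $X_{t+2}$.

*The returned point.* Treat the returned $w$ as a submitted point, and then complete $X$ and $J$. All answers are consistent with the resulting training set. Put $a=\langle w,Je_0\rangle$. As $t\le T-1$, every pure example of a type $j>T$ has output $\sigma a$.

Since $1-x\ge4^{-x}$ on $[0,\frac12]$, we have $r^T\ge2^{-d}$. Also $2^d\le m^{1/3}$ and $8T^2\le m^{2/3}$. The fraction of such examples is therefore at least

$$\frac{r^T}{1+r^T}-\frac{2T^2}m\ge2^{-d-2}.$$

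As $2^{-d-2}C\ge2\Phi=\sigma^{-2}$, we get $F(w)\ge\frac12a^2+\sigma^{-2}(1-\sigma a)\ge\Phi$. By (12) this exceeds $(1+\delta)F^*$. ∎

Theorem 3 matches this bound on the whole class $F^*\le\Phi$. Indeed, under the hypotheses of Theorem 4, (4) gives $M\le2Q^2F^*$. Then (10) with $x=F^*/\Phi$ shows that replacing $F^*$ by $\Phi$ in Theorem 3 costs only a constant factor. This proves (3).

**Corollary 1** *Let $\gamma\le1/8$, $m\ge\gamma^{-6}$ and $n\ge\gamma^{-2}$. The number of calls which a deterministic algorithm needs to separate $m$ examples in the unit ball with margin at least $\gamma$ is*

$$\Theta\big(\min\{\gamma^{-2},\ (\log m/\gamma)^{2/3}\}\big).$$

**Proof** Run Algorithm 2 with $C=2m/\gamma^2$ and $\delta=1$. Since $F^*\le1/(2\gamma^2)$, each hinge loss of the returned point is at most $1/2$, so the point separates the data.

For the lower bound use the construction above with $\sigma=0$, $Q=1$ and $K=\gamma^{-2}$, omitting the term $\log_2(C/\Phi)-3$ from the definition of $d$. The margin is at least $\gamma$, and the returned point has output zero on some example. ∎

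## 5. Conclusions

The polynomial growth with $C$ in the analysis of OCAS reflects a real weakness of the algorithm, which appears even on data with a constant margin. A line-search through the origin replaces $C$ by the optimal objective value in the iteration bound, at no extra cost per iteration. The best deterministic methods pay a factor $(\log C)^{2/3}$ until they meet this bound.

Our results concern the worst case, and we have not evaluated the two algorithms empirically. It remains open what the exact exponent of $C$ is for OCAS, and whether the bound (3) can be reached with iterations as cheap as those of Algorithm 1. We also do not know whether the factor $L^{2/3}$ is necessary for randomized methods; see Wu and Fang (2026) for randomized lower bounds in related matrix games.

## A. A Training Set on Which OCAS Stalls

We prove Theorem 1. Let $f,e_0,\dots,e_N$ be orthonormal and put $B=100N$, $A=50B$ and $H=A+NB$. Define

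$$g_1=e_1-2f,\qquad g_j=e_j-\tfrac12e_{j-1}\ \ (2\le j\le N),\qquad G=\sum_jg_j,\qquad p=f+BG.$$

The training set is given in Table 1.

| Group | $z_i$ | Copies |
|---|---|---|
| outlier | $f$ | $1$ |
| anchor | $e_0$ | $A$ |
| link $j$, for $j=1,\dots,N$ | $e_0+g_j$ | $B$ each |
| ballast | $2e_0-p/H$ | $H$ |

*Table 1.* The $m=2H+1$ examples. Their sum is $3He_0$.

We have $G=-2f+\frac12(e_1+\dots+e_{N-1})+e_N$ and $\|p\|^2=(2B-1)^2+B^2(N+3)/4$. It follows that

$$\langle G,g_j\rangle\ge\tfrac14,\qquad\langle p,g_j\rangle\ge\tfrac B4,\qquad H<\|p\|^2<\tfrac{BH}4<\tfrac{H^2}{200}.\tag{13}$$

The largest squared norm of an example is $6$. All outputs of $3e_0+f$ are at least $1$, so $F^*\le5$.

**Reduced problem** Each cut below consists of a set $S$ of more than $100$ examples. We associate with it the constraint $\sum_{i\in S}(\langle w,z_i\rangle-1)\ge0$. The point of least norm satisfying a collection of such constraints has the form $w=\sum_S\mu_S\sum_{i\in S}z_i$ with $\mu_S\ge0$. Complementary slackness gives $\sum_S\mu_S|S|=\|w\|^2\le10$, and hence $\sum_S\mu_S\le1\le C/m$. Placing the weights $m\mu_S/C$ on these cuts and the remaining weight on the zero cut shows that this point solves the reduced problem.

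**Line-search** For a point $w$ write $s=\langle w,e_0\rangle-1$ and $\varphi=\langle w,f\rangle$. Suppose that $\|w-e_0\|\le0.1$. Suppose also that exactly one of the anchor and link groups has output below $1$ at $w$, and that the others have output above $1$. Let $\Gamma$ be the total hinge loss of that group at $w$. The derivative of $F$ at $e_0$ in the direction $w-e_0$ is then

$$s+\frac Cm(\Gamma-\varphi).\tag{14}$$

If (14) is positive, we say that the group *blocks* $w$.

If $w_{t-1}^{\rm b}=e_0$ and a group blocks $w_t$, then $w_t^{\rm b}=e_0$. For every $\lambda\in(0,1]$ the next cut consists of this group and the outlier, because all anchor and link outputs equal $1$ at $e_0$.

**Iteration 1** The first cut contains all examples, so $w_1=\frac{2H+1}{3H}e_0$. Since $CH/m\ge1$, the line-search gives $w_1^{\rm b}=e_0$, where $F(e_0)=\frac12+C/m$. The second cut contains everything except the ballast. Note that every point within distance $0.1$ of $e_0$ satisfies the first constraint.

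**Iteration 2** The point of least norm satisfying the second constraint is

$$w=\frac{H+1}{H^2+\|p\|^2}\,(He_0+p).$$

By (13) it lies within distance $0.1$ of $e_0$, so it equals $w_2$. Again by (13), the anchor has output below $1$ and all links have output above $1$. Here $s<0$, $\varphi<0$ and $\Gamma=-As$, so (14) is positive. The anchor blocks $w_2$.

**Iteration $j+3$, for $0\le j<N$** We show by induction that link $j+1$ blocks $w_{j+3}$. The constraints after the first two are

$$As+\varphi\ge1,\qquad B(s+\langle g_i,w\rangle)+\varphi\ge1\quad(1\le i\le j).\tag{15}$$

Let $w$ be the point of least norm satisfying (15). It has the form

$$w=\mu_0(Ae_0+f)+\sum_{i=1}^j\mu_i\big(B(e_0+g_i)+f\big),\qquad\mu_0,\dots,\mu_j\ge0.\tag{16}$$

The point $(1+1/A)e_0+(2/B)(e_1+\dots+e_j)$ satisfies (15). Comparing norms gives

$$2s+\|w-e_0\|^2=\|w\|^2-1\le\frac2A+\frac1{A^2}+\frac{4N}{B^2}\le\frac{0.081}B.$$

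If $s\le0$, then (15) gives $(1+s)+\varphi\ge2$ and so $\|w\|^2\ge2$, which is impossible. Since $B\ge300$, we conclude that

$$0<Bs\le0.041,\qquad|\varphi|\le\|w-e_0\|\le0.02.\tag{17}$$

In particular $w$ satisfies the first constraint. The second constraint reads

$$(As+\varphi-1)+B(Ns+\langle G,w\rangle)\ge0.$$

By (13), (16) and $\langle G,f\rangle=-2$, we have $\langle G,w\rangle\ge-2\mu_0\ge-2(1+s)/A\ge-2.04/A$. By (15) and (17), $Ns\ge2.94/A$. The second constraint therefore holds, and $w=w_{j+3}$.

The anchor and the links beyond $j+1$ have output $1+s>1$. The links up to $j$ have output above $1$ by (15). It remains to show that link $j+1$ violates the margin with $\Gamma>\varphi$, which makes (14) positive.

For $j=0$ the single constraint in (15) is tight, so $\varphi=(1+s)/A>(1-\varphi)/A=s$. Hence $\Gamma=B(2\varphi-s)>\varphi>0$.

For $j\ge1$, the vector $g_j$ has nonpositive inner products with $f$, $e_0$ and all other $g_i$, and $\|g_j\|^2\le5$. So (16) gives $\langle g_j,w\rangle\le5B\mu_j$. By (15) and (17) it follows that $5B^2\mu_j\ge0.98-0.041$. Link $j+1$ has output $1+s-B\mu_j/2$, and therefore

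$$\Gamma=\tfrac12B^2\mu_j-Bs\ge0.0939-0.041>0.02\ge\varphi.$$

Thus $w_2,\dots,w_{N+2}$ are all blocked, and $w_t^{\rm b}=e_0$ for $t=1,\dots,N+2$. ∎
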